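\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cD}{\mathcal{D}}

\title{Smoothed Agnostic Learning of Halfspaces\\ Is Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothed agnostic learner competes with $\opt_\sigma$, the least error of a halfspace whose
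input is perturbed by Gaussian noise of scale $\sigma$. Under subgaussian marginals, error
$\opt_\sigma+\eps$ can be reached in time $d^{\tilde O(1/\sigma^2)\log(1/\eps)}$. Diakonikolas and
Kane proved a nearly matching Statistical Query (SQ) lower bound and left two questions. Can error
$O(\opt_\sigma)+\eps$ be reached in time $\poly(d,1/\sigma,1/\eps)$? Do heavy tails make the
problem much harder?

We give a strong negative answer to the first question: however the running time depends on
$\sigma$ and $\eps$, the exponent of $d$ must grow as $\sigma\to0$. Suppose that the marginal is
subgaussian and $\opt_\sigma\le0.01$. Then any SQ algorithm that reaches error $0.49$ has
complexity $d^{\tilde\Omega(\log(1/\sigma))}$, and an algorithm of any kind with bounded exponent
would learn noisy $k$-sparse parities in time $n^{O(\sqrt k)}$. For proper learners we rule out
time $d^{o(1/\sigma^2)}$ under Gap-ETH. This is the dependence on $\sigma$ with which polynomial
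regression reaches optimal error.

For the second question, we show that under tail bounds any weaker than subgaussian,
constant-factor approximation is superpolynomially hard already for $\sigma=1$. With $q$ bounded
moments, error $\opt_\sigma+\eps$ has SQ complexity $d^{\Omega(\eps^{-2/(q+1)})}$. Our main tool is
a random mask that makes every distribution on $[-1,1]^d$ subgaussian while preserving
$\ell_1$-margins, with no loss in terms of $d$.
\end{abstract}

\thispagestyle{empty}
\setcounter{page}{0}
\newpage

\section{Introduction}\label{sec:intro}

An agnostic learner~\cite{Hau92,KSS94} sees i.i.d.\ examples from an arbitrary distribution $D$ on
$\R^d\times\{\pm1\}$. It must find a hypothesis $h$ whose error $\Pr_{(x,y)\sim D}[h(x)\ne y]$ is
comparable to $\opt$, the least error of a function in a given class. When nothing is assumed
about the marginal $D_x$, this is intractable even for halfspaces, and even if $\opt$ is tiny and
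$h$ only has to beat a coin toss~\cite{Dan16,DKMR22,Tie23}. Chandrasekaran, Klivans, Kontonis, Meka
and Stavropoulos proposed to escape this hardness by evaluating the benchmark on perturbed inputs.

\begin{definition}[Smoothed Optimum~\cite{CKKMS24}]
For a class $\mathcal C$ of Boolean functions on $\R^d$ and $\sigma>0$, let
\[
\opt_\sigma=\inf_{f\in\mathcal C}\ \Pr[f(x+\sigma g)\ne y],
\]
where $(x,y)\sim D$ and $g$ is an independent standard Gaussian vector. A learner has
\emph{approximation factor} $A$ if, given $\sigma$, $\eps$ and access to $D$, it outputs with
probability at least $2/3$ a hypothesis of error at most $A\cdot\opt_\sigma+\eps$.
\end{definition}

The appeal of this model is that a tail bound on $D_x$ is enough for learning. We call $D_x$
\emph{subgaussian} if $\E[e^{v\cdot x}]\le e^{\|v\|_2^2/2}$ for all $v\in\R^d$. For halfspaces
under such marginals, $L_1$ polynomial regression~\cite{KKMS08} has approximation factor $1$ and
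runs in time $d^{\poly(1/\sigma,1/\eps)}$~\cite{CKKMS24}. Koehler and Wu~\cite{KW25} lowered the
exponent to $\tilde O(1/\sigma^2)\log(1/\eps)$. Diakonikolas and Kane~\cite{DK26} then proved that
SQ algorithms with approximation factor $1$ need exponent
$\Omega((\sigma+\eps)^{-2}+\log(1/\eps))$, already for Gaussian marginals.

That lower bound concerns optimal error, and it does not survive a constant-factor relaxation.
Halfspaces satisfy $\opt\le2\,\opt_\sigma$, and under the Gaussian, error $O(\opt)+\eps$ is
achievable in time $\poly(d,1/\eps)$~\cite{DKS18,DKTZ22}. Relaxing the error also keeps the
exponent of $d$ bounded for other structured marginals~\cite{ABL17,DIKM26}. One could therefore
hope that approximation removes the cost of smoothed learning in general. This is the first of the
two open problems in~\cite{DK26}, and the second concerns heavy tails:
\begin{center}
\emph{Is there an efficient smoothed learner with a constant approximation factor under
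subgaussian marginals? How much harder does learning become when the tails are heavier?}
\end{center}
We answer the first question negatively, and we show that heavier tails make both approximate and
optimal learning harder. The following definitions are needed to state the results.

\paragraph{Statistical Query Model}
An SQ algorithm~\cite{Kea98} sees $D$ only through approximate expectations.

\begin{definition}[SQ Complexity]
A query of tolerance $\tau$ is a function $\psi:\R^d\times\{\pm1\}\to[-1,1]$, and it may be
answered by any number within $\tau$ of $\E_D[\psi]$. An algorithm that makes at most $Q$ adaptive
queries, each of tolerance at least $\tau$, has \emph{complexity} $Q/\tau^2$.
\end{definition}

\paragraph{Halfspaces}
Throughout, $\mathcal C$ is the class of functions $\sign(w\cdot x-\theta)$. A learner is
\emph{proper} if its hypothesis is a halfspace. Learners are not assumed to be proper unless we
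say so.

\subsection{Our Results and Techniques}\label{ssec:results}

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ such that the following hold for every integer $\ell\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $0<\delta\le1/4$ and $\min\{d,1/\sigma\}\ge\delta^{-C\ell\log\ell}$. There is a
subgaussian marginal on $\R^d$ under which every SQ algorithm that reaches error $1/2-d^{-\ell}$
whenever $\opt_\sigma\le\delta$ has complexity at least $d^\ell$.
\item Let $0<\eps\le1/48$, $\ell\ge\eps^{-2}$ and $\min\{d,1/\sigma\}\ge\ell^{C\eps^2\ell}$. There
is a subgaussian marginal on $\R^d$ under which every SQ algorithm that reaches error
$\opt_\sigma+\eps$ has complexity at least $d^\ell$.
\end{enumerate}
\end{theorem}

By part (a), every constant approximation factor costs
\[
d^{\,\Omega(\log(1/\sigma)/\log\log(1/\sigma))}\qquad\text{for small $\sigma$ and all }d\ge1/\sigma .
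\]
More generally, a learner of complexity $F(\sigma,\eps)\,d^{O(1)}$, for any function $F$, has
approximation factor $\sigma^{-\Omega(1)}$. To see this, fix $\ell$ above its exponent, take
$\delta=\sigma^{1/(C\ell\log\ell)}$ and $\eps=1/8$, and let $d\to\infty$. Hinge loss minimization
achieves the factor $1/\sigma$ up to a logarithm (Proposition~\ref{prop:upper}), so a polynomial
in $1/\sigma$ is the right answer. The lower bound comes from a reduction, and it extends beyond SQ
algorithms if noisy sparse parities are hard to learn (Theorem~\ref{thm:parity}).

Part (b) gives the exponent $\Omega(\eps^{-2}L/\log(L/\eps))$, where $L=\log(1/\sigma)$, once
$\sigma$ is below a fixed power of $\eps$. Under the Gaussian, the exponent $O(1/\eps^2)$ suffices
however small $\sigma$ is~\cite{KKMS08,DKN10}. So the Gaussian, which is close to a hardest
subgaussian marginal for $\sigma\ge\eps$~\cite{DK26}, is not a hardest one for small $\sigma$.

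For proper learners we obtain the full exponent $1/\sigma^2$ from a worst-case assumption.
Randomized Gap-ETH~\cite{Din16,MR17} states that, for some $c>0$, no randomized algorithm running in
time $O(2^{cn})$ distinguishes satisfiable $n$-variable 3CNF formulas from those in which every
assignment violates a $c$ fraction of the clauses. Call a learner \emph{$\delta$-weak} if it reaches
error $1/2-\delta$, with probability $2/3$, whenever $\opt_\sigma\le\delta$.

\begin{theorem}[Proper Learners]\label{thm:proper}
Assume randomized Gap-ETH and fix $0<\delta\le1/4$. No proper $\delta$-weak learner for subgaussian
marginals runs in time $F(\sigma)\,d^{o(1/\sigma^2)}$, for any function $F$.
\end{theorem}

We measure heavier tails by the growth of moments. A \emph{profile} is a nondecreasing function
$\Lambda:[2,\infty)\to[1,\infty]$ with $\Lambda(2)=1$. Let $\cD_\Lambda$ be the family of marginals
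with
\[
\E[|v\cdot x|^p]^{1/p}\le\sqrt{2p}\,\Lambda(p)\qquad\text{for all unit $v$ and all }p\ge2,
\]
and for $0<\beta\le1$ let $T_\Lambda(\beta)=\inf_{p\ge2}\Lambda(p)\beta^{-1/p}$. Bounded profiles
describe subgaussian tails, up to scaling. For every unbounded profile,
$T_\Lambda(\beta)\to\infty$ as $\beta\to0$. Tails $e^{-|t|^\alpha}$ with $\alpha<2$ correspond to
$\Lambda(p)=(p/2)^{1/\alpha-1/2}$, for which $T_\Lambda(\beta)$ is of order
$\log^{1/\alpha-1/2}(e/\beta)$. We write $\cD_q$ for the family with $q\ge2$ bounded moments, where
$\Lambda=1$ on $[2,q]$, $\Lambda=\infty$ elsewhere, and $T_\Lambda(\beta)=\beta^{-1/q}$.

\begin{theorem}[Heavier Tails]\label{thm:tails}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\Lambda$ be a profile, $\sigma,\beta\in(0,1]$, $0<\delta\le1/4$, and let $\ell\ge2$ be an
integer with $\min\{d,T_\Lambda(\beta)/\sigma\}\ge\delta^{-C\ell\log\ell}$. Under $\cD_\Lambda$,
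every SQ algorithm that reaches error $\beta/4$ whenever $\opt_\sigma\le\delta\beta$ has complexity
at least $d^\ell$.
\item Let $q\ge2$ and $0<\eps\le\sigma\le1$. Let $k$ be an odd integer with
$9\le k\le34^{-2}(\sigma^q\eps)^{-2/(q+1)}$, and let $d>k^2$. Under $\cD_q$, every SQ algorithm
that reaches error $\opt_\sigma+\eps$ has complexity at least $d^{k/3}$.
\item Assume randomized Gap-ETH and fix $0<\delta\le1/4$. For $q>2$, no proper $\delta$-weak
learner for $\cD_q$ runs in time $F(\sigma)\,d^{o(\sigma^{-2q/(q-2)})}$. For $q=2$, there is a fixed
$\sigma>0$ at which none runs in polynomial time.
\end{enumerate}
\end{theorem}

By part (a), if $\Lambda$ is unbounded, then no SQ algorithm of complexity $F(\eps)\,d^{O(1)}$ has a
constant approximation factor, even for $\sigma=1$. Under $\cD_q$, such an algorithm cannot reach
error $\opt_\sigma^{1-o(1)}+\eps$. By part (b), the exponent $O(\log(1/\eps))$ of the subgaussian
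case at constant $\sigma$ must become polynomial in $1/\eps$ when only finitely many moments are
bounded.

\paragraph{Technical Overview}
One way to make a hard distribution-free instance subgaussian is to shrink it into the unit ball.
Applied to Daniely's large-margin instances~\cite{Dan16}, this already gives evidence against
running time $\poly(d,1/\sigma,1/\eps)$. It also makes $\sigma$ shrink with $d$, and it cannot say
anything about the exponent of $d$. Indeed, in the unit ball even optimal error is achievable in
time $F(\sigma,\eps)\,\poly(d)$~\cite{SSS11,CKKMS24}.

We need a transformation whose cost is independent of $d$. Given $a\in[-1,1]^d$, we multiply each
coordinate by an independent, bounded, \emph{very skewed} random variable of mean zero. It equals
$2\kappa$ with probability $1-\kappa$ and is close to $-2$ otherwise. Conditioned on $a$, the result
has independent centered coordinates, so it is subgaussian whatever the law of $a$ is. Yet on any
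fixed set of far fewer than $1/\kappa$ coordinates, it usually equals $2\kappa a$ exactly. Sparse
halfspaces therefore keep their margin, up to the factor $2\kappa$. Maurey's sampling
argument~\cite{Pis81,SFBL98} extends this to halfspaces with an $\ell_1$-margin
(Theorem~\ref{thm:mask}).

For Theorem~\ref{thm:main}, we mask the vector of low-degree monomials of a uniform
$z\in\{\pm1\}^n$. A $k$-sparse parity agrees on most inputs with the sign of a polynomial of degree
about $\sqrt k$. This polynomial is due to Aspnes, Beigel, Furst and Rudich~\cite{ABFR94}, and using
such polynomials to prove hardness for halfspaces is Daniely's idea~\cite{Dan16}. Its
$\ell_1$-margin depends on $k$ but not on $n$. We obtain about $n^k$ orthogonal labelings in
dimension about $n^{\sqrt k}$, at a value of $\sigma$ that stays fixed as $n$ grows.

For Theorem~\ref{thm:proper}, the mask has a second use: it forces \emph{every} halfspace to behave
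like a junta of $a$ (Proposition~\ref{prop:junta}). A halfspace with nontrivial accuracy can then be
decoded into a solution of the label cover problem of Manurangsi~\cite{Man20}. The outline of this
reduction follows Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW12}, and the case $q=2$ of
Theorem~\ref{thm:tails}(c) is close to their NP-hardness result. The mask removes their need for a
smooth label cover instance. The closest earlier running-time bounds are due to Diakonikolas, Kane
and Manurangsi. They proved $2^{(1/\gamma)^{2-o(1)}}$ for proper learning with margin $\gamma$ in
the unit ball~\cite{DKM19}. Using the same label cover problem, they proved $d^{\Omega(1/\gamma^2)}$
for proper learners whose output must itself be robust to $\ell_\infty$ perturbations~\cite{DKM20}.

Finally, heavier tails allow a rare part of the distribution to be scaled up, which makes the
smoothing weaker on that part. Placing our hard instances there gives Theorem~\ref{thm:tails}(a).
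Part (b) places there the reduction from parity to majority of~\cite{KKMS08}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Logarithms are natural and $\sign(0)=1$. Arithmetic on real numbers has unit cost, and the running
time of a learner also bounds the time to evaluate its hypothesis. The standard Gaussian
distribution function is $\Phi$, so $\Phi(-s)\le e^{-s^2/2}$ for $s\ge0$. For a unit vector $w$, the
\emph{smoothed error} of $\sign(w\cdot x-\theta)$ is
\[
\err_\sigma(w,\theta)=\E\left[\Phi\big(-y(w\cdot x-\theta)/\sigma\big)\right],
\]
and $\opt_\sigma$ is the infimum of this quantity. For $S\subseteq[n]$ let
$\chi_S(z)=\prod_{i\in S}z_i$, and let $\hat f(S)=\E[f(z)\chi_S(z)]$ for uniform $z\in\{\pm1\}^n$.
The Kolmogorov distance between real random variables is
$d_K(Y,Y')=\sup_\theta|\Pr[Y\ge\theta]-\Pr[Y'\ge\theta]|$. Adding the same independent variable to
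$Y$ and $Y'$ does not increase it.

\paragraph{Probabilistic Facts}

\begin{fact}\label{fact:moments}
If $\E[e^{\lambda Y}]\le e^{\lambda^2s^2/2}$ for all $\lambda$, then $\E[|Y|^p]^{1/p}\le s\sqrt{2p}$
for all $p\ge2$.
\end{fact}
\begin{proof}
Take $s=1$. Integrating the bound $\Pr[|Y|\ge t]\le2e^{-t^2/2}$ gives
$\E[|Y|^p]\le2\cdot2^{p/2}\,\Gamma(p/2+1)\le2p^{p/2}$.
\end{proof}

\begin{fact}\label{fact:binomial}
Let $k$ be odd, let $u$ be uniform on $\{\pm1\}^k$, and let $s=\sum_iu_i$.
\begin{enumerate}[label=(\roman*)]
\item $\Pr[|s|=j]$ is nonincreasing in odd $j\ge1$ and is at most $2/\sqrt k$.
\item $\Pr[|s|\ge r]\le2e^{-r^2/(2k)}$ for $r\ge0$.
\item $\Pr[|s|<r]\ge r/(8\sqrt k)$ for odd $r$ with $3\le r\le\sqrt k$.
\item $|\E[\sign(s)\chi_{[k]}(u)]|\ge1/\sqrt{2k}$.
\end{enumerate}
\end{fact}
\begin{proof}
Items (i) and (ii) are standard. For (iii), Chebyshev's inequality gives
$\Pr[|s|\le2\sqrt k]\ge3/4$. This event comprises at most $2\sqrt k$ values of $|s|$, and the
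$(r-1)/2\ge r/3$ values below $r$ are the most likely ones. For (iv), average over $u_k$ first. Only
inputs with $u_1+\dots+u_{k-1}=0$ contribute, and they all contribute with the same sign. Their
probability is $\binom{k-1}{(k-1)/2}2^{1-k}\ge1/\sqrt{2k}$.
\end{proof}

\begin{fact}[Berry--Esseen]\label{fact:be}
A sum of independent centered variables, each bounded by $1$ in absolute value, with total variance
$s^2$, is within Kolmogorov distance $1/s$ of $N(0,s^2)$.
\end{fact}

\begin{fact}[Erd\H os~\cite{Erd45}]\label{fact:lo}
Let $|c_1|,\dots,|c_m|\ge1$ and let $b$ be uniform on $\{0,1\}^m$. Then $\sum_jc_jb_j$ lies in any
given half-open interval of length $1$ with probability at most
$\binom{m}{\lfloor m/2\rfloor}2^{-m}\le1/\sqrt{m+1}$.
\end{fact}

\paragraph{Label Cover}
An instance consists of a biregular bipartite graph on $(U,V)$, alphabets $\Sigma_u$ and $\Sigma_v$
for its vertices, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge. A labeling chooses
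$\lambda_u\in\Sigma_u$ for each $u\in U$. It \emph{agrees} at $v$ if the values $\pi_{uv}(\lambda_u)$
coincide for all neighbors $u$ of $v$. It \emph{weakly agrees} at $v$ if they coincide for some two
distinct neighbors.

\begin{fact}[Manurangsi~\cite{Man20}]\label{fact:lc}
Assume randomized Gap-ETH, and fix an integer $t\ge2$ and $\zeta>0$. Consider instances of size $N$
with $|U|=k$ in which every $v\in V$ has degree $t$. For every function $F$, no randomized algorithm
with running time $F(k)N^{o(k)}$ distinguishes the following cases.
\begin{itemize}
\item \textup{(Yes)} Some labeling agrees at every $v\in V$.
\item \textup{(No)} Every labeling weakly agrees on at most a $\zeta$ fraction of $V$.
\end{itemize}
\end{fact}

\section{Main Results}\label{sec:results}

Section~\ref{ssec:generic} introduces the mask. Sections~\ref{ssec:improper} and~\ref{ssec:proper}
apply it to general and to proper learners. Section~\ref{ssec:tails} treats heavier tails, and
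Section~\ref{ssec:parity} extends the hardness of approximation beyond the SQ model.

\subsection{Generic Reduction to Subgaussian Marginals}\label{ssec:generic}

For $0<\kappa\le1/2$ and $a\in[-1,1]^d$, the \emph{masked vector} $\M_\kappa(a)\in\R^d$ has
coordinates
\[
\M_\kappa(a)_j=2a_j(\kappa-B_j),
\]
where $B_1,\dots,B_d$ are fresh independent Bernoulli variables of mean $\kappa$.

\begin{theorem}[Generic Reduction]\label{thm:mask}
For all $\gamma,\delta\in(0,1)$ there is a $\kappa$ with the following property. Let $(a,y)$ have
any distribution on $[-1,1]^d\times\{\pm1\}$, in any dimension $d$, and let $x=\M_\kappa(a)$.
\begin{enumerate}[label=(\roman*)]
\item The vector $x$ is subgaussian.
\item Suppose that $\Pr[y\,(w\cdot a)<\gamma]\le\eta$ for some $w$ with $\|w\|_1=1$. Then there is a
unit vector $w'$ such that $(x,y)$ satisfies $\err_\sigma(w',0)\le\eta+\delta$ for all
$\sigma\le\gamma^3\delta^2/50$.
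\end{enumerate}
\end{theorem}

\begin{proof}
The variables $2(\kappa-B_j)$ are independent and centered, and they lie in an interval of length
$2$. By Hoeffding's lemma, for every $\kappa$ and every $v\in\R^d$,
\begin{equation}\label{eq:mgf}
\E\big[e^{v\cdot\M_\kappa(a)}\,\big|\,a\big]\le\exp\Big(\tfrac12\sum_jv_j^2a_j^2\Big).
\end{equation}
Averaging over $a$ gives (i).

For (ii), let $L=\log(3/\delta)>1$, $K=\lceil8L/\gamma^2\rceil\le9L/\gamma^2$ and
$\kappa=\delta/(3K)$. Draw indices $j_1,\dots,j_K$ independently, choosing $j$ with probability
$|w_j|$, and set $\bar w=\frac1K\sum_i\sign(w_{j_i})e_{j_i}$. For fixed $(a,y)$, the number
$y\,(\bar w\cdot a)$ is an average of $K$ independent variables in $[-1,1]$ with mean
$y\,(w\cdot a)$. If this mean is at least $\gamma$, Hoeffding's inequality shows that the average
falls below $\gamma/2$ with probability at most $e^{-K\gamma^2/8}\le\delta/3$. We can therefore fix
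$\bar w$ so that
\[
\Pr[y\,(\bar w\cdot a)<\gamma/2]\le\eta+\delta/3 .
\]
This vector has at most $K$ nonzero entries, and $0<\|\bar w\|_2\le\|\bar w\|_1=1$. Let
$w'=\bar w/\|\bar w\|_2$.

Except with probability $K\kappa=\delta/3$, we have $B_j=0$ on the whole support of $\bar w$, and
then $\bar w\cdot x=2\kappa\,\bar w\cdot a$. Hence $y\,(w'\cdot x)\ge\kappa\gamma$ except with
probability $\eta+2\delta/3$. Since $L^{3/2}\le1.25/\delta$,
\[
\frac{\kappa\gamma}{\sqrt{2L}}\ge\frac{\gamma^3\delta}{27\sqrt2\,L^{3/2}}
\ge\frac{\gamma^3\delta^2}{50}\ge\sigma .
\]
Thus $\Phi(-\kappa\gamma/\sigma)\le e^{-L}=\delta/3$, and $\err_\sigma(w',0)\le\eta+\delta$.
\end{proof}

\subsection{SQ Lower Bound for Halfspaces: Proof of Theorem~\ref{thm:main}}\label{ssec:improper}

The hard instances come from the following proposition. The bound on $\sigma$ in it does not
involve $n$ or $d$.

\begin{proposition}\label{prop:embed}
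Let $r\le k$ be odd positive integers, and let $\eta(r,k)=\frac12\Pr[|s|\ge r]$, where $s$ is a sum
of $k$ independent uniform signs. Let $\delta\in(0,1)$, $n\ge k$ and
$d\ge\sum_{i\le r}\binom ni$. There is a randomized map $X:\{\pm1\}^n\to\R^d$, computable in time
$\poly(d)$, such that the following hold for uniform $z$.
\begin{enumerate}[label=(\roman*)]
\item The vector $X(z)$ is subgaussian.
\item For every $S\subseteq[n]$ of size $k$ there is a unit vector $w_S$ such that
$(X(z),\chi_S(z))$ satisfies
\[
\err_\sigma(w_S,0)\le\eta(r,k)+\delta\qquad\text{for all }\
\sigma\le\frac{\delta^2}{50}\Big(\frac r{4ek}\Big)^{3r}.
\]
\end{enumerate}
\end{proposition}

We combine it with the classical SQ bound for parities~\cite{Kea98,BFJ94}. We state that bound for
mixtures, as needed in Section~\ref{ssec:tails}.

\begin{lemma}\label{lem:sq}
Let $X$ be a randomized map from $\{\pm1\}^n$ to $\R^d$, let $D_*$ be a distribution on
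$\R^d\times\{\pm1\}$, and let $0<\beta\le1$. For $|S|=k$, let $D_S$ output $(X(z),\chi_S(z))$ for
uniform $z$ with probability $\beta$, and a sample of $D_*$ otherwise. An SQ algorithm that reaches
error $\beta(1/2-\rho)$ on every $D_S$, with probability $2/3$, has complexity at least
$\frac23\binom nk-\frac1{4\rho^2}$.
\end{lemma}

\begin{proof}
Define $D_0$ like $D_S$, with an independent uniform sign in place of $\chi_S(z)$. For a query
$\psi$, let $f(z)=\frac12\E[\psi(X(z),1)-\psi(X(z),-1)\mid z]$. Then $|f|\le1$ and
$\E_{D_S}[\psi]-\E_{D_0}[\psi]=\beta\hat f(S)$. By Parseval's identity, $\E_{D_0}[\psi]$ is a valid
answer for all but $1/\tau^2$ of the sets $S$.

Let the oracle give this answer whenever it is valid, and fix the algorithm's coins. For all but
$Q/\tau^2$ sets $S$, the algorithm sees the same answers and returns the same $h$. The error of $h$
on $D_S$ is at least $\beta(1-\hat f_h(S))/2$, where $f_h(z)=\E[h(X(z))\mid z]$. At most
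$1/(4\rho^2)$ sets have $\hat f_h(S)\ge2\rho$. So the algorithm succeeds on at most
$Q/\tau^2+1/(4\rho^2)$ sets. Averaging over the coins proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=4\ell+3$ and $k=mr$, for an odd $r$ chosen below. Suppose that
\begin{equation}\label{eq:dim}
d\ge(2em)^{2r},
\end{equation}
and let $n=\lfloor rd^{1/r}/e\rfloor$. Then $n\ge rd^{1/r}/(2e)\ge k\,d^{1/(2r)}$, so
\begin{equation}\label{eq:count}
\sum_{i\le r}\binom ni\le\Big(\frac{en}r\Big)^r\le d
\qquad\text{and}\qquad
\binom nk\ge\Big(\frac nk\Big)^k\ge d^{m/2}\ge d^{2\ell+1}.
\end{equation}

For part (a), let $r$ be the least odd integer with $r\ge2m\log(2/\delta)$. By
Fact~\ref{fact:binomial}(ii), $\eta(r,k)\le e^{-r/(2m)}\le\delta/2$. We have
$r=O(\ell\log(1/\delta))$. So for large $C$ the hypothesis implies both~\eqref{eq:dim} and
$\sigma\le\delta^2(4em)^{-3r}/200$. Proposition~\ref{prop:embed}, applied with $\delta/2$, gives
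$\binom nk$ instances that share one subgaussian marginal and have $\opt_\sigma\le\delta$. By
Lemma~\ref{lem:sq} with $\beta=1$ and $\rho=d^{-\ell}$, the complexity is at least
$\frac23d^{2\ell+1}-\frac14d^{2\ell}\ge d^\ell$.

For part (b), let $r$ be the least odd integer with $r\ge(48\eps)^2m$. Then $3\le r\le m$, so
$r\le\sqrt k$. Fact~\ref{fact:binomial}(iii) gives
\[
\eta(r,k)\le\frac12-\frac1{16}\sqrt{\frac rm}\le\frac12-3\eps .
\]
We have $r=O(\eps^2\ell)$ and $\eps^{-2}\le\ell$. So for large $C$ the hypothesis implies
both~\eqref{eq:dim} and $\sigma\le\eps^2(4em)^{-3r}/50$. Proposition~\ref{prop:embed} with
$\delta=\eps$ gives $\opt_\sigma\le1/2-2\eps$, and the learner must reach error $1/2-\eps$. By
Lemma~\ref{lem:sq}, its complexity is at least $\frac23d^{2\ell+1}-\ell/4\ge d^\ell$.
\end{proof}

It remains to construct the map $X$.

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
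Fix $S$, write $s=\sum_{i\in S}z_i$, and define
\[
P(z)=(-1)^{(k-r)/2}\prod_{j=-(r-1)/2}^{(r-1)/2}(s-2j).
\]
We check that $P$ usually has the sign of $\chi_S$, and that it is never small.

The integer $s$ is odd and $\chi_S(z)=(-1)^{(k-s)/2}$. If $|s|\le r$, exactly $(r-s)/2$ of the $r$
factors are negative, so $\sign(P)=\chi_S$. On each of the ranges $s\ge r$ and $s\le-r$, the sign of
$P$ is constant while $\chi_S$ alternates. The two therefore differ exactly when
$|s|\in\{r+2,r+6,\dots\}$. Pair each such value $j$ with $j-2$. By Fact~\ref{fact:binomial}(i),
\[
\Pr[\sign(P(z))\ne\chi_S(z)]\le\tfrac12\Pr[|s|\ge r]=\eta(r,k).
\]

The factors are distinct odd integers, so the $i$-th smallest of their absolute values is at least
$i/2$. Hence $|P(z)|\ge r!/2^r\ge(r/(2e))^r$ for all $z$. The coefficients of each factor have
absolute sum at most $2k$, so $\sum_J|\hat P(J)|\le(2k)^r$. Also $\hat P(J)=0$ for $|J|>r$.

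Let $a(z)\in\{\pm1\}^d$ list the monomials $\chi_J(z)$ with $|J|\le r$, padded with ones. Let $w$
list the coefficients $\hat P(J)$, padded with zeros and scaled so that $\|w\|_1=1$. With
$\gamma=(r/(4ek))^r$, we have shown that $\Pr[\chi_S(z)\,(w\cdot a(z))<\gamma]\le\eta(r,k)$. Now
apply Theorem~\ref{thm:mask} and take $X(z)=\M_\kappa(a(z))$. This map does not depend on $S$.
\end{proof}

\begin{remark}
Hardness of approximation persists for isotropic marginals. Add one coordinate. With probability
$1/2$ output $((0,X(z)),\chi_S(z))$. Otherwise output $((\sqrt2\,y,\lambda u),y)$, where $y$ and
$u\in\{\pm1\}^d$ are independent and uniform and $\lambda^2=2-4\kappa(1-\kappa)$. This marginal has
mean zero and identity covariance, and it is subgaussian after division by $\sqrt2$. Take $\bar w$
from the proof of Theorem~\ref{thm:mask}. The halfspace with normal $(1,\bar w/2)$ has margin at
least $0.6$ on the new examples, and the margin $\kappa\gamma$ on the old ones drops by a factor of
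at most $3$. By Lemma~\ref{lem:sq} with $\beta=1/2$, Theorem~\ref{thm:main}(a) holds for this
marginal with error $1/4-d^{-\ell}$ and a larger $C$.
\end{remark}

\subsection{Proper Learners: Proof of Theorem~\ref{thm:proper}}\label{ssec:proper}

The key fact is that after masking, a linear form can only read the signs that carry its largest
weights.

\begin{proposition}\label{prop:junta}
For all $0<\kappa\le1/2$ and $0<\rho<1$ there is an integer $K$ with the following property. Let
$w\in\R^n$ satisfy $|w_1|\ge\dots\ge|w_n|$, for any $n$, and let $a,a'\in\{\pm1\}^n$ satisfy
$a_j=a'_j$ for all $j\le K$. Then $d_K(w\cdot\M_\kappa(a),\,w\cdot\M_\kappa(a'))\le\rho$.
\end{proposition}

We first derive the theorem from the proposition.

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Let $t=\lceil2/\delta\rceil$, $\kappa=\delta/(4t)$ and $\rho=\delta/(2t)$. Take $K$ from
Proposition~\ref{prop:junta} and let $\zeta=\delta/(2K^2)$. All of these depend only on $\delta$.
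Consider an instance as in Fact~\ref{fact:lc}.

\emph{The distribution.} We use two distributions on $\{\pm1\}^t$. Under $\mu_{+1}$, one uniformly
chosen coordinate is $+1$ and the others are $-1$. Under $\mu_{-1}$, all coordinates are $+1$ with
probability $1/t$, and otherwise all are $-1$. Under both, each single coordinate is $+1$ with
probability $1/t$.

The coordinates of $\R^d$ are the pairs $(u,\lambda)$ with $u\in U$ and $\lambda\in\Sigma_u$, so
$d\le N$. To draw an example, choose $y\in\{\pm1\}$ and $v\in V$ independently and uniformly, and let
$u_1,\dots,u_t$ be the neighbors of $v$. For each $b\in\Sigma_v$, draw $z^b\sim\mu_y$ independently.
Set
\[
a_{(u_i,\lambda)}=z^{\,\pi_{u_iv}(\lambda)}_i\qquad(i\in[t],\ \lambda\in\Sigma_{u_i}),
\]
set all other coordinates of $a$ to zero, and output $(x,y)$ with $x=\M_\kappa(a)$. This takes time
$\poly(N)$, and $x$ is subgaussian by~\eqref{eq:mgf}. Let
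\begin{equation}\label{eq:sigma}
\sigma=c/\sqrt k,\qquad\text{where }c=2\kappa/\sqrt{2\log(2/\delta)} .
\end{equation}

\emph{Yes instances have $\opt_\sigma\le\delta$.} Let $(\lambda_u)$ agree everywhere, and take
$w=k^{-1/2}\sum_ue_{(u,\lambda_u)}$ and $\theta=2\kappa(1-t)/\sqrt k$. The labels of
$u_1,\dots,u_t$ all project to the same $b\in\Sigma_v$. Except with probability $t\kappa$, the $t$
mask bits at these labels are zero, and then
\[
w\cdot x-\theta=\frac{2\kappa}{\sqrt k}\Big(t-1+\sum_iz^b_i\Big).
\]
The expression in parentheses equals $1$ if $y=1$. It equals $-1$ with probability $1-1/t$ if
$y=-1$. Therefore
\[
\err_\sigma(w,\theta)\le t\kappa+\frac1{2t}+\Phi(-2\kappa/c)
\le\frac\delta4+\frac\delta4+\frac\delta2=\delta .
\]

\emph{In No instances, every halfspace has error at least $1/2-\delta/2$.} Fix any $w\in\R^d$ and
$\theta\in\R$. For each $u$, let $L_u$ consist of $K$ labels $\lambda$ with the largest values
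$|w_{(u,\lambda)}|$, or of all labels if there are fewer than $K$. Call $v$ \emph{bad} if
$\pi_{uv}(L_u)$ meets $\pi_{u'v}(L_{u'})$ for two distinct neighbors $u,u'$. A labeling drawn
independently and uniformly from the lists weakly agrees at each bad vertex with probability at least
$1/K^2$. So at most a $K^2\zeta=\delta/2$ fraction of $V$ is bad.

Condition on a vertex $v$ that is not bad. Call the coordinates $(u_i,\lambda)$ with
$\lambda\in L_{u_i}$ \emph{listed}. For each $b$, the listed coordinates of $a$ read at most one
entry of $z^b$. Since the $z^b$ are independent given $y$, the listed coordinates have the same
joint law for $y=1$ and for $y=-1$. We can therefore couple the two conditional laws of $a$ so that
they coincide on the listed coordinates.

Given $a$, the form $w\cdot x$ is a sum of $t$ independent parts, one for each $u_i$. Replace these
parts one at a time, using Proposition~\ref{prop:junta} for each, and then average over the
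coupling. This gives
\[
\big|\Pr[w\cdot x\ge\theta\mid v,\,y=1]-\Pr[w\cdot x\ge\theta\mid v,\,y=-1]\big|\le t\rho=\delta/2 .
\]
So the error conditioned on $v$ is at least $1/2-\delta/4$. The overall error is at least
$(1-\delta/2)(1/2-\delta/4)\ge1/2-\delta/2$.

\emph{Conclusion.} Run a proper $\delta$-weak learner a constant number of times, stopping each run
at its time bound. Estimate the error of each output to within $\delta/5$ on fresh examples. This
distinguishes the two cases. By~\eqref{eq:sigma}, running time $F(\sigma)\,d^{o(1/\sigma^2)}$ would
contradict Fact~\ref{fact:lc}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:junta}]
If $n\le K$ or $w_K=0$, the two variables have the same law. Otherwise scale $w$ so that
$2|w_K|=1$. Write the two variables as $H+Y$ and $H+Y'$, where $H$ is the common contribution of the
first $K$ coordinates. Both $Y$ and $Y'$ are independent of $H$ and are sums of independent centered
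terms bounded by $1$. They have the same variance $s^2$, because $|a_j|=|a'_j|$ for all $j$.

If $s\ge2/\rho$, then $d_K(Y,Y')\le\rho$ by Fact~\ref{fact:be}, and we are done.

Suppose that $s<2/\rho$, and let $R=4\rho^{-3/2}$. By Chebyshev's inequality, each of $|Y|$ and
$|Y'|$ exceeds $R$ with probability at most $\rho/4$. Hence
\[
d_K(H+Y,H+Y')\le\rho/2+\sup_\theta\Pr[|H-\theta|\le R].
\]
Generate each of $B_1,\dots,B_K$ by letting it be a fair bit with probability $2\kappa$, and zero
otherwise. The number $m$ of fair bits is binomial, and $\E[1/(m+1)]\le1/(2\kappa K)$. Each fair bit
enters $H$ with a coefficient of absolute value at least $1$. Condition on the set of fair bits and
cover $[\theta-R,\theta+R]$ by at most $2R+1$ half-open unit intervals. By Fact~\ref{fact:lo} and
Jensen's inequality,
\[
\Pr[|H-\theta|\le R]\le(2R+1)\,\E\big[(m+1)^{-1/2}\big]\le\frac{2R+1}{\sqrt{2\kappa K}} .
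\]
This is at most $\rho/2$ once $K$ is large in terms of $\kappa$ and $\rho$.
\end{proof}

\subsection{Heavier Tails: Proof of Theorem~\ref{thm:tails}}\label{ssec:tails}

The next lemma places a subgaussian instance on a rare event. There it is smoothed less, by a factor
of about $T_\Lambda(\beta)$.

\begin{lemma}\label{lem:rare}
Let $\sigma,\beta\in(0,1]$ and $T=T_\Lambda(\beta)$. Set $\sigma'=4\sqrt2\,\sigma/T$ and
$\Delta=2\sigma\sqrt{\log(1/\beta)}+T/4$. Let $(x',y')$ have a subgaussian marginal on $\R^{d-1}$ and
satisfy $\err_{\sigma'}(w,0)\le\eta$ for a unit vector $w$. Define
\[
(x,y)=\begin{cases}
\big((-\Delta,\ Tx'/4),\ y'\big)&\text{with probability }\beta,\\
(0,\ 1)&\text{otherwise.}
\end{cases}
\]
Then the law of $x$ is in $\cD_\Lambda$, and $\opt_\sigma\le\beta\big(\eta+e^{-1/(2\sigma'^2)}\big)$.
\end{lemma}

\begin{proof}
For $p\ge2$ we have $\beta^{1/p}T\le\Lambda(p)$ by the definition of $T$. Maximizing over $\beta$
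gives $\beta^{1/p}\sqrt{\log(1/\beta)}\le\sqrt{p/(2e)}$. So for a unit vector $v$,
Fact~\ref{fact:moments} yields
\[
\E[|v\cdot x|^p]^{1/p}\le\beta^{1/p}\Big(\Delta+\frac T4\sqrt{2p}\Big)
\le\Big(\frac1{\sqrt e}+\frac18+\frac14\Big)\sqrt{2p}\,\Lambda(p)\le\sqrt{2p}\,\Lambda(p).
\]
Take the halfspace with normal $(1,w)/\sqrt2$ and threshold $-\Delta/\sqrt2$. On the rare event its
affine form equals $(\sigma/\sigma')\,w\cdot x'$, so that event contributes at most $\beta\eta$ to the
smoothed error. The origin contributes at most
\[
\Phi\big(-\Delta/(\sqrt2\,\sigma)\big)\le e^{-\Delta^2/(4\sigma^2)}
\le\beta e^{-T^2/(64\sigma^2)}=\beta e^{-1/(2\sigma'^2)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
(a) Take the instances from the proof of Theorem~\ref{thm:main}(a), with parameters $d-1$,
$\sigma'$ and $\delta/2$. For large $C$ the hypotheses of that theorem hold, and
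$e^{-1/(2\sigma'^2)}\le\delta/2$. Lemma~\ref{lem:rare} turns them into instances with marginal in
$\cD_\Lambda$ and $\opt_\sigma\le\delta\beta$. By~\eqref{eq:count} and Lemma~\ref{lem:sq} with
$\rho=1/4$, the complexity is at least $\frac23(d-1)^{2\ell+1}-4\ge d^\ell$.

(b) Let $\beta=4\eps\sqrt k$. Since $\eps\le\sigma$, we have $\sqrt k\le1/(34\eps)$, so $\beta\le1$.
With $T=\beta^{-1/q}$,
\[
\sigma'\sqrt k=4\sqrt2\cdot4^{1/q}\big(\sigma^q\eps\,k^{(q+1)/2}\big)^{1/q}
\le\frac{8\sqrt2}{34}<\frac13 .
\]
Let $z$ be uniform on $\{\pm1\}^{d-1}$, which is a subgaussian distribution. For $|S|=k$, take
$(x',y')=(z,\chi_S(z))$ and $s=\sum_{i\in S}z_i$. By Fact~\ref{fact:binomial}(iv), one of the two
vectors $w=\pm k^{-1/2}\sum_{i\in S}e_i$ has unsmoothed error at most $1/2-0.35/\sqrt k$. By
Fact~\ref{fact:binomial}(i), smoothing at scale $\sigma'$ adds at most
\[
\E[\Phi(-3|s|)]\le\frac2{\sqrt k}\sum_{j\ge1}\Phi(-3j)\le\frac{0.003}{\sqrt k} .
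\]
Also $e^{-1/(2\sigma'^2)}\le e^{-9k/2}\le0.012/\sqrt k$. Lemma~\ref{lem:rare} now gives
$\opt_\sigma\le\beta(1/2-0.33/\sqrt k)$. As $\eps=0.25\beta/\sqrt k$, the learner reaches error
$\beta(1/2-0.08/\sqrt k)$. By Lemma~\ref{lem:sq} and $d-1\ge k^2\ge81$, its complexity is at least
\[
\frac23\binom{d-1}k-40k\ge\frac23(d-1)^{k/2}-40k\ge d^{k/3}.
\]

(c) In the proof of Theorem~\ref{thm:proper}, multiply both $x$ and $\sigma$ by $T=(k/t)^{1/q}$.
This does not affect the analysis of either case, so we only check the moments. Fix a unit vector
$\omega\in\R^d$. Let $W_v\le1$ be the norm of its restriction to the coordinates that belong to
neighbors of $v$. The graph is biregular, so $\E_v[W_v^2]=t/k$. For $2\le p\le q$,
\eqref{eq:mgf} and Fact~\ref{fact:moments} give
\[
\E[|\omega\cdot Tx|^p]\le(2p)^{p/2}\,T^p\,\E_v[W_v^p]\le(2p)^{p/2}\,T^p\,t/k\le(2p)^{p/2}.
\]
The marginal is thus in $\cD_q$, and the smoothing parameter is now $c\,t^{-1/q}k^{1/q-1/2}$. For
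$q>2$ this means $k=\Theta(\sigma^{-2q/(q-2)})$. For $q=2$ it does not depend on $k$. Both claims
follow from Fact~\ref{fact:lc}.
\end{proof}

\subsection{Beyond the SQ Model}\label{ssec:parity}

In the \emph{$k$-sparse parity problem with noise rate $\nu$}, one must find a hidden set
$S\subseteq[n]$ of size $k$ from examples $(z,y)$. Here $z$ is uniform and $y$ is $\chi_S(z)$,
flipped independently with probability $\nu$. For constant $\nu>0$, the best known algorithms take
time $n^{\Omega(k)}$~\cite{GRV11,Val15}.

\begin{theorem}\label{thm:parity}
Let $A,\ell\ge1$. Suppose that some learner with approximation factor $A$ runs in time
$F(\sigma,\eps)\,d^\ell$, in one of the following settings:
\begin{enumerate}[label=(\roman*)]
\item subgaussian marginals and all $\sigma>0$;
\item marginals in $\cD_\Lambda$ for an unbounded profile $\Lambda$, and one fixed
$\sigma\in(0,1]$.
\end{enumerate}
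Then for every fixed large odd $k$, the $k$-sparse parity problem with noise rate $1/(32A)$ can be
solved in time $n^{O(\ell\sqrt{k\log(2A)})}$.
\end{theorem}

\begin{proof}
Let $\delta=1/(32A)$, and let $r$ be the least odd integer with $r\ge\sqrt{2k\log(1/\delta)}$. For
large $k$ we have $r\le k$, and $\eta(r,k)\le\delta$. Map each example $(z,y)$ to $(X(z),y)$, with
$X$ from Proposition~\ref{prop:embed} and $d=n^{O(r)}$. Including the label noise, $w_S$ has smoothed
error at most $3\delta$ at every scale up to some $\sigma_0$ that does not depend on $n$.

In setting (i), take $\sigma=\sigma_0$ and $\beta=1$. In setting (ii), apply Lemma~\ref{lem:rare}
with $\beta$ so small that $\sigma'\le\sigma_0$ and $e^{-1/(2\sigma'^2)}\le\delta$. In both settings
$\opt_\sigma\le4\delta\beta$, and neither $\sigma$ nor $\beta$ depends on $n$. Run with
$\eps=\beta/8$, the learner reaches error $\beta/4$. Composed with our maps, its hypothesis predicts
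the label of a fresh example $(z,y)$ with probability at least $3/4$. If the labels were independent
uniform signs, this probability would be $1/2$. We thus have a test between the two situations that
runs in time $n^{O(\ell r)}$, and we amplify it by repetition.

To decide whether $i\in S$, replace $z_i$ by a fresh sign in every example and run the test. The
labels become independent uniform signs if $i\in S$, and the distribution is unchanged otherwise.
\end{proof}

\section{Upper Bound on the Approximation Factor}\label{sec:upper}

Theorems~\ref{thm:main}(a) and~\ref{thm:tails}(a) say that a learner with bounded exponent loses a
factor polynomial in $T_\Lambda/\sigma$. We now show that such a factor is attainable, up to a
logarithm. The argument is the usual analysis of the hinge loss (see, e.g.,~\cite{BLSS12}), adapted
to unbounded examples.

\begin{proposition}\label{prop:upper}
Let $D_x\in\cD_\Lambda$, $0<\sigma\le1$ and $0<\eps\le1/2$, and write $\beta=\opt_\sigma+\eps$. An SQ
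algorithm with complexity and running time $\poly(d,1/\sigma,1/\eps)$ finds a halfspace of error
\[
O\Big(\frac{T_\Lambda(\beta)}{\sigma}\sqrt{\log(e/\beta)}\Big)\cdot\beta .
\]
\end{proposition}

\begin{proof}
Note that $\beta\le1$. Let $R=\inf_{p\ge2}\sqrt{2p}\,\Lambda(p)\beta^{-1/p}$, so that
$2\le R\le2/\sqrt\eps$. With $p_0=\max\{2,\log(1/\beta)\}$, replacing $p$ by $\min\{p,p_0\}$ shows
that $R\le e\sqrt{2p_0}\,T_\Lambda(\beta)$. The convex function
\[
L(w,\theta)=\E\big[\max\{0,\,1-y(w\cdot x-\theta)/\sigma\}\big]
\]
is at least the error of $\sign(w\cdot x-\theta)$. We claim that its minimum over $\|w\|_2\le1$ and
$|\theta|\le2/\sqrt\eps$ is at most $21\beta R/\sigma$.

Choose a unit $w$ and a $\theta$ with $\err_\sigma(w,\theta)\le\beta$. Since $\Phi(-1)>1/7$, the
event $\mathcal E=\{y(w\cdot x-\theta)<\sigma\}$ has probability at most $7\beta$. The inequalities
of H\"older and Markov give
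\[
\E[|w\cdot x|\,\mathbf 1_{\mathcal E}]\le7\beta R
\qquad\text{and}\qquad
\Pr[|w\cdot x|>R]\le\beta .
\]
If $|\theta|\le R$, then $L(w,\theta)\le7\beta(1+2R/\sigma)$. If $|\theta|>R$, then the constant
$-\sign(\theta)$ has error at most $8\beta$, so $L(0,\sigma\,\sign(\theta))\le16\beta$. This proves
the claim.

It remains to minimize $L$ to within $\eps$. The vector
$-\sigma^{-1}\E[y\,(x,-1)\,\mathbf 1\{y(w\cdot x-\theta)<\sigma\}]$ is a subgradient of $L$, of norm
at most $3/\sigma$. To estimate a coordinate of it, clip $x_j$ to $[-B,B]$ and make one query of
tolerance $B^{-2}$. As $\E[x_j^2]\le4$, the error is at most $5/(B\sigma)$. For
$B=\poly(d,1/\sigma,1/\eps)$, projected subgradient descent with these estimates reaches accuracy
$\eps$ in $\poly(1/\sigma,1/\eps)$ steps.
\end{proof}

\section{Conclusions}\label{sec:concl}

We showed that a constant approximation factor does not make smoothed learning of halfspaces
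tractable under subgaussian marginals, and that weaker tail bounds make it hard even at constant
smoothing. Three questions remain open.

First, for improper learners with a constant approximation factor and constant $\eps$, the exponent
of $d$ lies between $\tilde\Omega(\log(1/\sigma))$ and $\tilde O(1/\sigma^2)$. Our lower bound
reaches $1/\sigma^2$ only for proper learners. Second, our improper lower bounds for heavy tails let
$\eps$ tend to zero. We have not determined whether an improper learner can run in time
$d^{F(\sigma,\eps)}$ under a covariance bound alone. Theorem~\ref{thm:tails}(c) excludes only a
proper one. Third, our SQ bounds apply to $Q/\tau^2$, whereas the bound of~\cite{DK26} for optimal
error forces a small tolerance even with $2^{d^{\Omega(1)}}$ queries. It would be interesting to
prove hardness of approximation in that form.

\begin{thebibliography}{CKKMS24}\small

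\bibitem[ABFR94]{ABFR94} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich.
The expressive power of voting polynomials. \emph{Combinatorica}, 1994.

\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, and P.~M.~Long.
The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.

\bibitem[BFJ+94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier analysis.
\emph{STOC}, 1994.

\bibitem[BLSS12]{BLSS12} S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan.
Minimizing the misclassification error rate using a surrogate convex loss. \emph{ICML}, 2012.

\bibitem[CKKMS24]{CKKMS24} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos.
Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.

\bibitem[Dan16]{Dan16} A.~Daniely.
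Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.

\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and M.~Ma.
Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.

\bibitem[Din16]{Din16} I.~Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. \emph{ECCC}, 2016.

\bibitem[DK26]{DK26} I.~Diakonikolas and D.~M.~Kane.
Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.

\bibitem[DKM19]{DKM19} I.~Diakonikolas, D.~M.~Kane, and P.~Manurangsi.
Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.

\bibitem[DKM20]{DKM20} I.~Diakonikolas, D.~M.~Kane, and P.~Manurangsi.
The complexity of adversarially robust proper learning of halfspaces with agnostic noise.
\emph{NeurIPS}, 2020.

\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M.~Kane, P.~Manurangsi, and L.~Ren.
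Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.

\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~M.~Kane, and J.~Nelson.
Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart.
Learning geometric concepts with nasty noise. \emph{STOC}, 2018.

\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with adversarial label noise via online gradient descent.
\emph{ICML}, 2022.

\bibitem[Erd45]{Erd45} P.~Erd\H os.
On a lemma of Littlewood and Offord. \emph{Bull.\ Amer.\ Math.\ Soc.}, 1945.

\bibitem[FGRW12]{FGRW12} V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu.
Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J.\ Comput.}, 2012.

\bibitem[GRV11]{GRV11} E.~Grigorescu, L.~Reyzin, and S.~Vempala.
On noise-tolerant learning of sparse parities and related problems. \emph{ALT}, 2011.

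\bibitem[Hau92]{Hau92} D.~Haussler.
Decision theoretic generalizations of the PAC model for neural net and other learning applications.
\emph{Information and Computation}, 1992.

\bibitem[Kea98]{Kea98} M.~Kearns.
Efficient noise-tolerant learning from statistical queries. \emph{J.~ACM}, 1998.

\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio.
Agnostically learning halfspaces. \emph{SIAM J.\ Comput.}, 2008.

\bibitem[KSS94]{KSS94} M.~Kearns, R.~Schapire, and L.~Sellie.
Toward efficient agnostic learning. \emph{Machine Learning}, 1994.

\bibitem[KW25]{KW25} F.~Koehler and B.~Wu.
Constructive approximation under Carleman's condition, with applications to smoothed analysis.
arXiv:2512.04371, 2025.

\bibitem[Man20]{Man20} P.~Manurangsi.
Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set
cover and related problems (via $t$-wise agreement testing theorem). \emph{SODA}, 2020.

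\bibitem[MR17]{MR17} P.~Manurangsi and P.~Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.

\bibitem[Pis81]{Pis81} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem[SFBL98]{SFBL98} R.~Schapire, Y.~Freund, P.~Bartlett, and W.~S.~Lee.
Boosting the margin: a new explanation for the effectiveness of voting methods.
\emph{Ann.\ Statist.}, 1998.

\bibitem[SSS11]{SSS11} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J.\ Comput.}, 2011.

\bibitem[Tie23]{Tie23} S.~Tiegel.
Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.

\bibitem[Val15]{Val15} G.~Valiant.
Finding correlations in subquadratic time, with applications to learning parities and the closest
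pair problem. \emph{J.~ACM}, 2015.

\end{thebibliography}

\end{document}
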